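# ReLU Discriminators Can Keep the Exact Lipschitz Constant at the Optimal Approximation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy a ReLU network must give up if its Lipschitz constant may not exceed that of the function it approximates. We show that it gives up only a constant factor. For every $\beta\ge1$, a $K$-Lipschitz function of Hölder smoothness $\beta$ is approximated on $[0,1]^d$ by a $K$-Lipschitz network of width $W$ and depth $L$ at the unconstrained rate $(W^2L^2\log W)^{-\beta/d}$. For $\beta=1$, the gradient of the network can be confined to any compact convex set containing the gradients of the target. As a consequence, 1-Lipschitz discriminators approximate the Wasserstein distance additively, and Wasserstein GANs satisfy an oracle inequality with leading constant one. The proof rests on a version of McShane's formula that can be evaluated from local data.

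**Keywords:** ReLU networks, Lipschitz constraint, approximation rate, Wasserstein GAN, shape-preserving approximation

## 1. Introduction

The Wasserstein GAN (Arjovsky et al., 2017) trains a generator against discriminators that are both neural networks and 1-Lipschitz functions. Its analysis therefore needs approximation by networks of controlled slope. Huang et al. (2022, Lemma 11) proved such a result for Hölder functions. Their networks have width $O(W\log W)$, depth $O(L\log L)$ and error $O((WL)^{-2\beta/d})$, but the bound on the Lipschitz constant grows polynomially in $W$ and like $2^{L^2}$ in $L$.

We ask what happens when no increase in the Lipschitz constant is allowed. The constraint is not local. If the target has maximal slope along a long segment, an approximation error made at one point can propagate along the whole segment, because no spare slope is available to correct it. On the other hand, the networks that attain the optimal rate store only a bounded number of bits per grid cell, and read only the bits near their input.

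### 1.1 Contributions

We show that the optimal rate is compatible with the exact constraint, for every smoothness $\beta\ge 1$ and every balance of width and depth (Theorem 1). Rescaling a Sobolev-norm approximation would lose one order of smoothness, and we show that this loss is real for piecewise linear functions on a uniform grid. We then treat arbitrary convex gradient constraints, Hölder classes with $\beta<1$, and Wasserstein GANs.

The main new tool is Lemma 5. We write the target as a maximum of functions indexed by grid cells, each obeying the Lipschitz constraint globally. After small random shifts, so few distant cells influence a given block of cells that their descriptions can be stored with the block at negligible cost.

### 1.2 Preliminaries and Notation

Let $\Omega=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. Lipschitz constants refer to the Euclidean norm $|\cdot|$. We write $\mathcal{NN}(W,L)$ for the functions computed by ReLU networks with at most $L$ hidden layers of at most $W$ neurons each. Throughout,
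$$N:=W^2L^2\log_2W .$$

For $\beta=s+r$ with $s\in\mathbb N_0$ and $r\in(0,1]$, the class $\mathcal H^\beta$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by 1, those of order $s$ being $r$-Hölder with constant 1. We put $d_{\mathcal F}(\mu,\gamma)=\sup_{f\in\mathcal F}(\mathbb E_\mu f-\mathbb E_\gamma f)$. Taking all 1-Lipschitz functions gives the Wasserstein distance $\mathcal W_1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,\beta,K$.

The *Kuhn triangulation* cuts each cube of a grid into $d!$ simplices according to the order of the local coordinates. On each simplex, every partial derivative of the piecewise linear interpolant is a difference quotient along an edge. For the integer grid, the interpolant of $F$ is $\sum_kF(k)\lambda(x-k)$, where
$$\lambda(z)=\sigma\big(1-\max\{0,z_1,\dots,z_d\}+\min\{0,z_1,\dots,z_d\}\big).$$

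### 1.3 Outline

Section 2 derives the main theorem from three lemmas. Section 3 gives extensions, Section 4 reviews earlier work, and Section 5 contains the remaining proofs.

## 2. Approximation under an Exact Lipschitz Constraint

### 2.1 Approximation Rates

**Theorem 1.** *Let $\beta\ge1$ and $K>0$. There is $C=C(d,\beta,K)$ with the following property. For all $W,L\ge C$ and every $h\in\mathcal H^\beta$ with $\operatorname{Lip}h\le K$ on $\mathbb R^d$, there is $\phi\in\mathcal{NN}(W,L)$ such that*
$$\operatorname{Lip}\phi\le K,\qquad\|\phi\|_\infty\le1,\qquad\|\phi-h\|_{L^\infty(\Omega)}\le CN^{-\beta/d}.$$

**Remark 2.** The class contains all sums of $k^d$ disjoint bumps of heights $\pm ck^{-\beta}$, so an error below $ck^{-\beta}$ forces the networks to shatter $k^d$ points. Their VC dimension is $O(W^2L^2\min\{\log(WL),W\})$ (Bartlett et al., 2019). Hence, when $\log L\lesssim\log W$ or $W$ is bounded, even unconstrained networks cannot improve the rate. In the other regimes it is optimal up to a logarithm.

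**Remark 3.** Approximation in $W^{1,\infty}$ gives gradient error $N^{-(\beta-1)/d}$, up to logarithms (Yang et al., 2023). Rescaling to restore the Lipschitz constant turns this into an error of the same size in the function. Mollifying first with a nonnegative kernel helps for small $\beta$, but such kernels saturate at order two.

For the usual grid constructions, the lost order cannot be recovered.

**Proposition 4.** *Let $d=2$ and $h(x)=|x+(3,1)|$. If $k$ is large and $\phi$ is 1-Lipschitz and affine on each triangle of the Kuhn triangulation of $\Omega$ with mesh $1/k$, then $\|\phi-h\|_{L^\infty(\Omega)}\gtrsim k^{-1}$.*

Here $h$ is analytic on $\Omega$, so its unconstrained interpolant has error $O(k^{-2})$.

### 2.2 Ingredients of the Construction

After dividing by $K$, we assume that $h$ is 1-Lipschitz with Hölder norm $O(1)$. We may also assume that $N$ is large.

Let $\epsilon$ be the power of two in $[N^{-1/d},2N^{-1/d})$. Let $B$ be the largest power of two not exceeding $\epsilon^{-\kappa}$, where the small constant $\kappa>0$ is fixed in Section 2.3. *Cells* are the closed dyadic cubes of side $\epsilon$ in $\Omega$, and *blocks* are those of side $b=B\epsilon$.

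#### 2.2.1 Localizing McShane's Formula

Let $\rho=|\cdot|$. For a cell $Q$, define
$$u_Q(x)=\max_{y\in Q}\{h(y)-\rho(y-x)\}.$$
Then $u_Q$ is 1-Lipschitz, $u_Q\le h$ everywhere, and $u_Q=h$ on $Q$. Given $\delta>0$ and integer *ranks* $t_Q$, put
$$U(x)=\max_Q\{u_Q(x)+6\delta t_Q\}.$$
We call $Q$ *visible* at $x$ if $u_Q(x)+6\delta t_Q\ge U(x)-3\delta$.

**Lemma 5.** *Let $\delta\asymp\epsilon^\beta$. There are $T=O(1)$ and ranks $t_Q\in\{0,\dots,T\}$ such that, for every block $P$, only $O(B^{d-1/2}\log(1/\epsilon))$ cells $Q\not\subset P$ are visible somewhere in $P$.*

*For $\beta=1$, this holds for any sublinear $\rho$ with $0\le\rho\le d\,|\cdot|$ and any $h$ satisfying $h(y)-h(x)\le\rho(y-x)$.*

#### 2.2.2 Smoothing

**Lemma 6.** *(i) If $u$ is 1-Lipschitz on $\mathbb R^d$, then*
$$R_\delta u(x):=\sup_z\inf_y\Big\{u(y)+\frac{|y-z|^2}{2\delta}-\frac{|x-z|^2}{\delta}\Big\}$$
*is 1-Lipschitz, lies within $\delta/2$ of $u$, and has a $6/\delta$-Lipschitz gradient.*

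*(ii) For $v\in\mathbb R^n$, let $M_\delta(v)$ be the solution $a$ of $\sum_i\sigma(v_i-a)^2=\delta^2$. Then $\max v-\delta\le M_\delta(v)\le\max v$, and deleting entries $v_i\le\max v-\delta$ does not change $M_\delta(v)$. Moreover, $\nabla M_\delta$ is a probability vector and*
$$\|\nabla M_\delta(v)-\nabla M_\delta(v')\|_1\le4n\delta^{-1}\|v-v'\|_\infty .$$

#### 2.2.3 From Circuits to Networks

We use Boolean circuits with two kinds of gates. A *threshold gate* outputs $\mathbf 1\{\sum_iw_ix_i\ge\theta\}$, with real $w_i$ and $\theta$. A *table* reads a $j$-bit address and returns a stored word of $S\ge\log_2N$ bits. Its *volume* is $2^jS$. The *size* of a circuit counts its input bits and the output bits of all its gates, but not the contents of its tables.

**Lemma 7.** *Let $W,L\ge2$ and $G\le N^D$. Suppose that $F:\{0,\dots,G\}^d\to\mathbb Z\cap[0,N^D]$ is computed by a circuit of depth at most $D$ and size at most $\Gamma\le N^{1/20}$. Suppose that one table has volume at most $DN$ and all others have volume at most $N/\Gamma^2$. Then the Kuhn interpolant of $F$ agrees on $[0,G]^d$ with a function in $\mathcal{NN}(CW,CL)$, where $C=C(D,d)$.*

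We also use two classical facts.

- The sum of $n$ integers of $n$ bits, and the product of two such integers, have threshold circuits of constant depth and size polynomial in $n$ (Chandra et al., 1984).
- By the Tarski–Seidenberg theorem, a first-order formula over the ordered field $\mathbb R$ is equivalent to a finite Boolean combination of polynomial inequalities in its free variables.

### 2.3 Proof of Theorem 1

**Step 1: Local polynomials.** Let $\eta\asymp\epsilon^\beta$ be a power of two. Consider a dyadic cube $R$ with side $l\in[\epsilon,b]$ and lowest corner $x_R$. Write the degree-$s$ Taylor polynomial of $h$ at $x_R$ in the variable $(x-x_R)/l$, and round its coefficients to multiples of $\eta$. The result $p_R$ satisfies $\|h-p_R\|_{L^\infty(R)}\lesssim l^\beta$.

Suppose $l<b$, and let $R'$ be the parent of $R$. In the same variable, the coefficients of $p_R-p_{R'}$ are multiples of $2^{-s}\eta$ of size $O(l^\beta)$. They take $O(1+\log(l/\epsilon))$ bits. The polynomials of all the cells in one block are therefore encoded by
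$$O\Big(\log(1/\epsilon)+\sum_{i\ge0}B^d2^{-id}(1+i)\Big)=O(B^d)$$
bits. Their coefficients are fixed linear combinations of these bits, with dyadic weights of $O(\log(1/\epsilon))$ bits.

**Step 2: A smooth 1-Lipschitz approximation.** Choose a power of two $\delta\asymp\epsilon^\beta$ such that $\|h-p_Q\|_{L^\infty(Q)}\le\delta/2$ for every cell $Q$. With the ranks of Lemma 5, define
$$g_Q=R_\delta\Big[\max_{y\in Q}\{p_Q(y)-|y-\cdot|\}\Big],\qquad f=M_\delta\big((g_Q+6\delta t_Q)_Q\big).$$
We have $|g_Q-u_Q|\le\delta$, and $h\le U\le h+6T\delta$ on $\Omega$. Lemma 6 and the chain rule give
$$\|f-h\|_{L^\infty(\Omega)}\lesssim\delta,\qquad|\nabla f|\le1,\qquad\operatorname{Lip}\nabla f\lesssim\epsilon^{-d}/\delta.\tag{1}$$

If $Q$ is not visible at $x$, its entry is below $U(x)-2\delta$, while the largest entry is at least $U(x)-\delta$. Such a cell can be omitted when evaluating $f(x)$.

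**Step 3: Storage.** For each block $P$, form a word containing the code from Step 1 and the ranks of the cells in $P$. Append the position, rank and polynomial of every other cell visible somewhere in $P$. By Lemma 5, the appended list takes
$$O\big(B^{d-1/2}\log^2(1/\epsilon)\big)=O(B^d)$$
bits. Pad the lists to a common length with entries marked as absent. The words form a table of volume $O(b^{-d}B^d)=O(N)$.

**Step 4: Decoding.** Let $\zeta=\delta^2\epsilon^d$. We describe a circuit that evaluates $f$ within $2\delta\zeta$ at any $x\in\zeta\mathbb Z^d\cap\Omega$. All its numbers are dyadic, with $O(\log(1/\epsilon))$ bits.

We use the following search procedure. Suppose that a bounded real number $y$ is determined by the input, and that the test $y\ge a$ has a constant-depth circuit. Perform $B$ tests at equally spaced values of $a$ and count the successes. This shortens an interval containing $y$ by a factor $B$. Hence $O(1/\kappa)$ rounds determine $y$ to any prescribed precision $\epsilon^{O(1)}$.

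The circuit reads the word of a block containing $x$ and reconstructs the $O(B^d)$ polynomials it describes. The statement $g_Q(x)\ge a$ is a fixed first-order formula in $x,a,x_Q,\epsilon,\delta$ and the coefficients of $p_Q$. By Tarski–Seidenberg, a bounded number of arithmetic operations and comparisons decides it. The search procedure thus gives every required $g_Q(x)$ within $\delta\zeta$.

Next, $M_\delta(v)\ge a$ holds exactly when $\sum_i\sigma(v_i-a)^2\ge\delta^2$. Since $M_\delta$ is 1-Lipschitz for $\|\cdot\|_\infty$, a second search gives a multiple $\widetilde f(x)$ of $\delta\zeta$ with $|\widetilde f(x)-f(x)|\le2\delta\zeta$.

The circuit has bounded depth. Its size is polynomial in $B$ and $\log(1/\epsilon)$, with a degree that does not depend on $\kappa$. For large $N$ the size is therefore at most $\Gamma=B^p$, with $p$ independent of $\kappa$. We now fix $\kappa=1/(40p)$, so that $\Gamma\le\epsilon^{-1/40}\le N^{1/20}$.

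**Step 5: Interpolation.** Let $\phi_0$ be the Kuhn interpolant of $\widetilde f$ on the grid of mesh $\zeta$. After affine changes of input and output, Lemma 7 realizes $\phi_0$ with width $O(W)$ and depth $O(L)$.

By (1), $\nabla f$ varies by $O(\delta)$ on each simplex. Rounding changes each difference quotient by at most $4\delta$. Hence
$$\|\phi_0-f\|_{L^\infty(\Omega)}+\|\nabla\phi_0-\nabla f\|_{L^\infty(\Omega)}\le C_1\delta .\tag{2}$$
So $\phi_0/(1+C_1\delta)$ is 1-Lipschitz on $\Omega$ and within $O(\delta)$ of $h$.

Multiply by $K$, project the input onto $\Omega$, and clip the output to $[-1,1]$. The last two operations are 1-Lipschitz ReLU layers. Finally, run the construction with $W$ and $L$ divided by a suitable constant, which changes $N$ by a constant factor. ∎

## 3. Extensions of the Main Theorem

### 3.1 Convex Constraints on the Gradient

**Theorem 8.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $h$ be Lipschitz on $\Omega$ with $\nabla h\in\mathcal K$ almost everywhere. For $W,L\ge C_d$, there is $\phi\in\mathcal{NN}(W,L)$ with $\nabla\phi\in\mathcal K$ almost everywhere on $\Omega$ and*
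$$\|\phi-h\|_{L^\infty(\Omega)}\le C_d\operatorname{diam}(\mathcal K)\,N^{-1/d}.$$

The constant depends only on $d$. Taking $\mathcal K$ to be the closed convex hull of the gradients of $h$, we obtain a single network that respects the Lipschitz constant of $h$ in every norm. It is also monotone in every direction in which $h$ is monotone.

**Proof.** Let $\rho(z)=\max_{v\in\mathcal K}v\cdot z$. The gradient constraint is equivalent to $h(y)-h(x)\le\rho(y-x)$ on $\Omega$.

We first normalize $\mathcal K$. If it is a point, $h$ is affine. Otherwise, John's theorem gives $\mathcal K=v_0+A^\top\mathcal K'$, where $\mathcal K'\subset\mathbb R^k$ lies between the centered balls of radii $1$ and $k\le d$, and $\|A\|\le\operatorname{diam}\mathcal K$. With $\rho'$ the support function of $\mathcal K'$, put
$$h'(z)=\max_{y\in\Omega}\{h(y)-v_0\cdot y-\rho'(Ay-z)\}.$$
Then $\nabla h'\in\mathcal K'$ almost everywhere, and $h(x)=v_0\cdot x+h'(Ax)$ on $\Omega$. Also, $A\Omega$ lies in a cube of side $O(\operatorname{diam}\mathcal K)$. After rescaling and renaming the dimension, we may assume that $|z|\le\rho(z)\le d|z|$ and $h(0)=0$.

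Next we construct a smooth substitute for $\rho$ that a small circuit can evaluate. Let $V=\mathcal K\cap\epsilon\mathbb Z^d$, which is an $O(\epsilon)$-net of $\mathcal K$. Let $\mathcal S$ be the grid of mesh $c\epsilon$ on $\partial[-1,1]^d$, where $c$ is a small power of two. For each $\omega\in\mathcal S$, order $V$ by decreasing $v\cdot\omega$.

Lemma 12 below, with $m=\sqrt B$, gives bounded ranks $t_v$ for which each order has $O(\sqrt B\log(1/\epsilon))$ *records*. These are the elements not preceded by one of higher rank. Define
$$a_v(z)=(1+6\epsilon t_v)\,v\cdot z,\qquad\widetilde\rho(z)=M_{\epsilon^2}\big(3d^2\epsilon,(a_v(z))_{v\in V}\big).$$
Then $|\widetilde\rho-\rho|\lesssim\epsilon$ on $[-1,1]^d$, $\nabla\widetilde\rho\in(1+O(\epsilon))\mathcal K$, and $\operatorname{Lip}\nabla\widetilde\rho\lesssim\epsilon^{-d-2}$.

If $v$ is not a record for $\omega$, then $a_v(\omega)\le\max_{v'}a_{v'}(\omega)-3\epsilon$. When $v\cdot\omega\ge1/2$, this follows by comparison with a predecessor of higher rank. Otherwise it holds because the maximum is at least $1-O(\epsilon)$.

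Let $\omega(z)\in\mathcal S$ be a rounding of $z/\|z\|_\infty$, chosen arbitrarily when $z=0$. For small $c$, every non-record for $\omega(z)$ satisfies
$$a_v(z)\le\max_{v'}a_{v'}(z)-\epsilon\|z\|_\infty .$$
It can thus be deleted from $\widetilde\rho(z)$ when $\|z\|_\infty\ge\epsilon$. When $\|z\|_\infty<\epsilon$, the constant entry allows every $a_v$ to be deleted. So the search procedure evaluates $\widetilde\rho$ using one table of records and their ranks. Its volume is $O(\epsilon^{1-d}B)$, which is at most $N/\Gamma^2$.

Now follow Section 2.3 with
$$g_Q(x)=p_Q-\widetilde\rho(x_Q-x),\qquad\zeta=\epsilon^{d+3}.$$
Here $p_Q$ is a constant, and we choose $\delta\asymp\epsilon$ so that $|g_Q-u_Q|\le\delta$ on $\Omega$. The second part of Lemma 5 applies. The circuit has $O(B^d)$ copies of the new table, as Lemma 7 permits.

We obtain $\nabla f\in(1+O(\epsilon))\mathcal K$, together with (2). Since $\mathcal K$ contains the unit ball, $\nabla\phi_0\in(1+C\epsilon)\mathcal K$. Dividing by $1+C\epsilon$ completes the proof. ∎

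### 3.2 Hölder Classes with $\beta<1$

**Corollary 9.** *Let $0<\beta<1$, $h\in\mathcal H^\beta$ and $W,L\ge C_d$. There is $\phi\in\mathcal{NN}(W,L)\cap\mathcal H^\beta$ with $\|\phi-h\|_{L^\infty(\Omega)}\lesssim N^{-\beta/d}$.*

**Proof.** Let $a=AN^{-1/d}$ for a large constant $A$, and let $\omega(r)=(r+a)^\beta-a^\beta$. The function $h_1(x)=\inf_y\{h(y)+\omega(|x-y|)\}$ satisfies $h-a^\beta\le h_1\le h$. Since $\omega$ is concave, it is a modulus of continuity for $h_1$. In particular, $\operatorname{Lip}h_1\le a^{\beta-1}$.

Theorem 8 gives a network $\phi$ with the same Lipschitz bound on $\Omega$ and with error at most $Ca^\beta/A$ from $h_1$. Let $x,y\in\Omega$ and $r=|x-y|$. If $r\le a$, then $|\phi(x)-\phi(y)|\le a^{\beta-1}r\le r^\beta$. If $r\ge a$, then $r^\beta-\omega(r)\ge(2-2^\beta)a^\beta$, which exceeds twice the error when $A$ is large. Project the input and clip the output as before. ∎

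### 3.3 Wasserstein GANs

Let $\mathcal F=\{f\in\mathcal{NN}(W,L):\operatorname{Lip}f\le1\}$ with $W,L\ge C_d$. Let $\nu$ be a source distribution and $\mathcal G$ any class of generators with values in $\Omega$. Let $\widehat\mu_n$ be the empirical distribution of $n$ independent samples from a distribution $\mu$ on $\Omega$. Suppose that $g_n^*$ minimizes $d_{\mathcal F}(\widehat\mu_n,g_\#\nu)$ over $\mathcal G$ up to an error $\epsilon_{opt}$.

**Corollary 10.** *For all distributions $\mu,\gamma$ on $\Omega$,*
$$0\le\mathcal W_1(\mu,\gamma)-d_{\mathcal F}(\mu,\gamma)\le C_dN^{-1/d}.\tag{3}$$
*If $d\ge3$ and $N\ge n$, then*
$$\mathbb E\,\mathcal W_1(\mu,(g_n^*)_\#\nu)\le\inf_{g\in\mathcal G}\mathcal W_1(\mu,g_\#\nu)+\epsilon_{opt}+C_dn^{-1/d}.$$

**Proof.** For (3), apply Theorem 8 with $\mathcal K$ the unit ball, and project the input onto $\Omega$. For any $g\in\mathcal G$, the triangle inequality gives
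$$d_{\mathcal F}(\mu,(g_n^*)_\#\nu)\le d_{\mathcal F}(\mu,g_\#\nu)+2d_{\mathcal F}(\mu,\widehat\mu_n)+\epsilon_{opt}.$$
Combine this with (3) and $\mathbb E\,\mathcal W_1(\mu,\widehat\mu_n)\lesssim n^{-1/d}$ (Fournier and Guillin, 2015). ∎

**Remark 11.** If the approximating networks were only $K$-Lipschitz, this argument would put a factor $K$ in front of the infimum. Exactness therefore matters when the generator class is misspecified.

Theorem 1 can also replace the discriminator bound in the proof of Huang et al. (2022, Theorem 5). Their rate for $g_n^*$ then holds with $W^2L^2\log W\asymp n$, taking $K=1$ for $\beta=1$ and $K=\sqrt d$ for $\beta>1$.

## 4. Discussion and Related Works

Without constraints, optimal or nearly optimal ReLU approximation rates were obtained by Yarotsky (2018), Lu et al. (2021), Shen et al. (2022) and Nagler (2026). The regularity of the approximating network is controlled by Huang et al. (2022), in Sobolev norms by Gühring et al. (2020) and Yang et al. (2023), and in Hölder norms by Kunkel and Trabs (2024). These results do not preserve the Lipschitz constant exactly.

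The closest result we know is that of Hong and Kratsios (2024). They use Kuhn interpolation to preserve Lipschitz and Hölder constants in the $\ell^1$ metric, for $\beta\le1$ and with width proportional to the number of grid points. Theorem 8 covers all norms at once, with a number of neurons of at most the order of the square root of that quantity. Theorem 1 covers every higher smoothness in the Euclidean metric.

Another line of work constrains the individual layers (Jiao et al., 2023; Goujon, 2026; Murari et al., 2026). Those constraints provide a certificate for the Lipschitz constant. Our networks have large weights and carry no such certificate. The constraint here is on the function, as in Huang et al. (2022).

The proof borrows several ideas.

- The envelope formula is due to McShane (1934), and $R_\delta$ to Lasry and Lions (1986). The function $M_\delta$ is essentially the 1.5-entmax threshold (Peters et al., 2019).
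- Random ranks are used to bound local lists in graph decompositions and distance oracles (Linial and Saks, 1993; Thorup and Zwick, 2005; Miller et al., 2013). Local evaluation of Lipschitz corrections on discrete grids was studied by Jha and Raskhodnikova (2013).
- A large table followed by a small decoder is Lupanov's (1965) principle of local coding. Step 1 is a variant of the code of Kolmogorov and Tikhomirov (1961).
- Lemma 7 combines bit extraction (Bartlett et al., 1998), the packing of a wide computation into one neuron (Vardi et al., 2022), and the splitting of a grid into residue classes (Yarotsky, 2018).

Two questions remain open. For $\beta>1$, our constant depends on $K$ and we use the Lipschitz bound outside $\Omega$; we do not know whether either is necessary. The argument also relies on maxima of scalar functions, so it does not treat vector-valued maps under an operator-norm constraint.

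## 5. Proofs of Technical Lemmas

### 5.1 Bounding the Number of Visible Cells

**Lemma 12.** *Let $\mathcal A$ be a nonempty family of subsets of a finite set $V$. Suppose that $m\ge2$, $m^T\ge4|V|$ and $\Lambda\ge\log(8T|\mathcal A|)$. There are ranks $V\to\{1,\dots,T\}$ such that, for all $A\in\mathcal A$ and $1\le t\le T$:*

*(a) if no element of $A$ has rank greater than $t$, then $|A|<m^t\Lambda$;*

*(b) at most $2m^{1-t}|A|+\Lambda$ elements of $A$ have rank $t$.*

*In particular, an ordered subset of $V$ whose initial segments all belong to $\mathcal A$ has at most $5Tm\Lambda$ records.*

**Proof.** Draw the ranks independently, with $\mathbb P(\text{rank}>t)=m^{-t}$. Some rank exceeds $T$ with probability at most $1/4$.

For fixed $A$ and $t$, property (a) fails with probability at most $e^{-\Lambda}$. The count $X$ in (b) satisfies $\mathbb Ee^X\le\exp((e-1)m^{1-t}|A|)$, so (b) also fails with probability at most $e^{-\Lambda}$. The total failure probability is at most $1/2$.

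By (a), a record of rank $t$ has fewer than $m^t\Lambda$ predecessors. By (b), there are at most $5m\Lambda$ such records. ∎

**Proof of Lemma 5.** A *wall cell* is a cell that meets the boundary of its block. Each block has at most $2dB^{d-1}$ wall cells. Give all other cells rank 0, and apply Lemma 12 to the wall cells with $m=\sqrt B$ and $T=O(1)$.

The family $\mathcal A$ is specified in Steps 3 and 4. It does not depend on the ranks and has $\epsilon^{-O(1)}$ members, so we can take $\Lambda\asymp\log(1/\epsilon)$. Write $e_Q=h-u_Q\ge0$.

**Step 1: Passing to the boundary.** Let $Q\not\subset P$ be visible at $x_0\in P$, and let $y\in Q$ attain $u_Q(x_0)$. The segment $[x_0,y]$ contains a point $x\in\partial P$, and
$$\rho(y-x_0)=\rho(y-x)+\rho(x-x_0).$$
From $x_0$ to $x$, every $u_{Q'}$, and hence $U$, increases by at most $\rho(x-x_0)$. The identity shows that $u_Q$ increases by exactly this amount and that $y$ attains $u_Q(x)$. Thus $Q$ is visible at $x$.

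Since $x$ lies in a wall cell, $U(x)\ge h(x)+6\delta$. It follows that $e_Q(x)\le6\delta t_Q-3\delta$. So $Q$ is a wall cell and $e_Q(x)\le6T\delta$. Visibility also gives, for every cell $Q'$,
$$e_{Q'}(x)\le e_Q(x)+2\delta\quad\Longrightarrow\quad t_{Q'}\le t_Q.\tag{4}$$

**Step 2: A tangency estimate.** Let $\beta>1$ and $\alpha=\min\{\beta,2\}$, so that $\nabla h$ is $(\alpha-1)$-Hölder. Suppose that $e_{Q'}(z)\le7T\delta$, that $y'$ attains $u_{Q'}(z)$, and that $\ell'=|y'-z|>0$. Put $\theta=\nabla h(z)-(y'-z)/\ell'$.

Using $y'$ as a competitor at $z+w$, Taylor's formula and the concavity of the square root give
$$0\le e_{Q'}(z+w)\le e_{Q'}(z)+\theta\cdot w+C|w|^\alpha+\frac{|w|^2}{2\ell'}\qquad(w\in\mathbb R^d).\tag{5}$$
Take $w$ of length $\epsilon$ opposite to $\theta$. Since $\delta\lesssim\epsilon^\alpha$, we get
$$|\theta|\lesssim\epsilon^{\alpha-1}+\epsilon/\ell'.\tag{6}$$

**Step 3: Near cells.** We first count the cells for which $\beta>1$ and $\ell:=|y-x|\le\sqrt d\,\epsilon^{2-\alpha}$. If $\beta\ge2$, every cell is of this kind. With $c_P$ the center of $P$, (6) gives
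$$|y-c_P-\ell\nabla h(c_P)|\lesssim b+\ell b^{\alpha-1}\lesssim b.\tag{7}$$
This bound is immediate if $\ell=0$.

Fix a $\delta/4$-net of $\Omega$. For each segment joining two net points, put into $\mathcal A$ the set of wall cells it meets. Consider such a segment whose endpoints are within $\delta/4$ of $x$ and $y$. Every point $z$ on it satisfies $|x-z|+|z-y|\le\ell+\delta$. If $z\in Q'$, then
$$u_{Q'}(x)\ge h(z)-|z-x|\ge h(y)-\ell-\delta=u_Q(x)-\delta .$$
By (4), the segment meets no cell of rank greater than $t:=t_Q$.

The segment crosses at least $(\ell-\delta/2)/(\sqrt d\,b)-1$ parallel hyperplanes of the block grid, and so meets at least that many wall cells. Property (a) yields $\ell\le\ell_t:=Cbm^t\Lambda$.

By (7), $Q$ meets the $Cb$-neighborhood of the segment from $c_P$ to $c_P+\ell_t\nabla h(c_P)$. For every $P$ and $t$, put the set of wall cells meeting this tube into $\mathcal A$. The tube meets $O(m^t\Lambda)$ blocks, so the set has $O(m^t\Lambda B^{d-1})$ members. By (b), only $O(m\Lambda B^{d-1})$ of them have rank $t$. We sum over $t\le T$.

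**Step 4: The remaining cells.** Now either $\beta=1$, or $1<\beta<2$ and $\ell>\sqrt d\,\epsilon^{2-\beta}$. Take a $c\epsilon$-net of $\partial P$ with $O(B^{d-1})$ points, where $c$ is a small constant.

For a net point $\bar x$, let $V(\bar x)$ consist of all wall cells if $\beta=1$. Otherwise, let it consist of the wall cells at distance at least $\epsilon^{2-\beta}/2$ from $\bar x$. Order $V(\bar x)$ by increasing $e_{Q'}(\bar x)$, and put its initial segments into $\mathcal A$.

Choose $\bar x$ within $c\epsilon$ of $x$. For large $N$, we have $Q\in V(\bar x)$. We claim that if $Q'\in V(\bar x)$ and $e_{Q'}\le7T\delta$ at one of the points $x,\bar x$, then its value at the other is larger by at most $\delta$.

For $\beta=1$, this follows from Lipschitz continuity. For $\beta>1$, apply (5) and (6) with $\ell'\ge\epsilon^{2-\beta}/4$. They bound the increase by $Cc\epsilon^\beta$, which is at most $\delta$ when $c$ is small.

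If $Q'$ precedes $Q$, two applications of the claim give
$$e_{Q'}(x)\le e_{Q'}(\bar x)+\delta\le e_Q(\bar x)+\delta\le e_Q(x)+2\delta .$$
By (4), $Q$ is a record of $V(\bar x)$. Each net point has $O(m\Lambda)$ records.

Steps 3 and 4 together count $O(m\Lambda B^{d-1})=O(B^{d-1/2}\log(1/\epsilon))$ cells. ∎

### 5.2 Proof of Lemma 6

(i) The two operations take infima and suprema of translates of a 1-Lipschitz function plus constants, so they preserve the Lipschitz bound. The first lowers the function by an amount in $[0,\delta/2]$, and the second raises it by an amount in $[0,\delta/4]$.

Let $v(z)=\inf_y\{u(y)+|y-z|^2/(2\delta)\}$. Since $v(z)-|z|^2/(2\delta)$ is concave, $\Psi(z)=|z|^2/\delta-v(z)$ is $1/\delta$-strongly convex. Its Legendre transform $\Psi^*$ therefore has a $\delta$-Lipschitz gradient. The last assertion follows from $R_\delta u(x)=\Psi^*(2x/\delta)-|x|^2/\delta$.

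(ii) The bounds and the deletion property follow from the defining equation. Put $w_i=\sigma(v_i-M_\delta(v))$, so that $\|w\|_1\ge\|w\|_2=\delta$. The implicit function theorem gives $\nabla M_\delta=w/\|w\|_1$. Hence $M_\delta$ is 1-Lipschitz for $\|\cdot\|_\infty$, and $\|w-w'\|_1\le2n\|v-v'\|_\infty$. Normalizing multiplies this bound by at most $2/\delta$. ∎

### 5.3 Simulating Circuits by Networks

We first recall *digit extraction*. Let $q$ be a power of two, and let $z$ be within $1/4$ of an integer in $[0,q^j)$. The leading base-$q$ digit of that integer, and each of its bits, are given by piecewise linear functions of $z$ with at most $2q$ common breakpoints. The functions giving the bits can be taken with values in $[0,1]$ on all of $\mathbb R$. Subtracting the leading term and repeating reads all $j$ digits with width $O(q)$ and depth $O(j)$.

Also, the product of $z\in[0,Z]$ and a bit $e$ equals $\sigma(z-Z(1-e))$.

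We use the following consequence of Yang et al. (2022, Lemma 3.1). Let $r\le W$. Every continuous piecewise linear map $\mathbb R\to\mathbb R^r$ with $O(W^2L/r)$ breakpoints, constant on its two unbounded pieces, is a network of width $O(W)$ and depth $O(L)$.

**Lemma 13.** *Let $W',L'\ge2$. Consider a table of volume $O(W'^2L'^2\log W')$ with word length $S\ge\log_2W'$. Given the address as an integer, a network of width $O(W')$ and depth $O(L')$ can return the word as an integer if $S\le L'$, and as separate bits if $S\le\sqrt{W'}$.*

**Proof.** Put $k=\lceil\frac12\log_2W'\rceil$ and $q=2^k$. A word has $j=\lceil S/k\rceil$ digits in base $q$. The number $A$ of words satisfies $Aj\lesssim W'^2L'^2$.

Suppose $j\le L'$. Pack each group of $g=\lfloor L'/j\rfloor$ consecutive words into one integer. There are $O(W'^2L')$ groups. A piecewise linear map with two breakpoints per group sends the address $a$ to the integer of its group and to $a\bmod g$.

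Extract the digits of this integer. Multiply each by the indicator that it belongs to word number $a\bmod g$, and accumulate it with its place value. This returns the word. If $S\le\sqrt{W'}$, another extraction returns its bits.

Suppose $j>L'$, so that only the case $S\le\sqrt{W'}$ is at issue. Split each word into $r=\lceil j/L'\rceil$ integers of at most $L'$ digits. Since $Ar\lesssim W'^2L'$, one vector-valued piecewise linear map returns all $r$ of them. Extracting their bits in parallel takes width $O(rq+S)=O(W')$. ∎

**Proof of Lemma 7.** We first build a network $\Phi$ with $\Phi(k)=F(k)$ at the grid points. A threshold gate has finitely many possible inputs, so two neurons forming a steep ramp compute it exactly. Since $N\le W^3L^2$, one of the following cases holds.

*Case 1: $W\ge N^{1/5}$.* Extract the input bits in base $q\asymp\sqrt W$, which takes bounded depth. Keep every bit in its own neuron, and evaluate each layer of the circuit in parallel.

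Apply Lemma 13 with $(W,L)$ to the large table, and with $(\lceil W/\Gamma\rceil,L)$ to each other table. Its hypotheses hold because $S\le\Gamma\le W^{1/4}$. The total width is $O(W)$ and the total depth is $O(L)$.

*Case 2: $L\ge N^{1/5}$.* Keep all bits as the binary digits of one integer, and evaluate the gates one at a time. For each gate, scan a copy of this integer with constant width and depth $O(\Gamma)$, accumulating the gate's weighted sum or address. Then evaluate the gate and add its output at the appropriate binary position.

Apply Lemma 13 with $(W,L)$ to the large table, and with $(W,\lceil L/\Gamma\rceil)$ to the others. This is allowed because $S\le\Gamma\le L/\Gamma$. A final scan returns $F(k)$. The total depth is $O(\Gamma^2+L)=O(L)$.

*Interpolation.* In both cases, an integer of $O(\log N)$ bits has $O(L)$ digits in a base $q\asymp\sqrt W$. Fix $c\in\{0,1,2,3\}^d$. Digit extraction applied to $(x-c)/4$ gives a network $\pi_c$ with $\pi_c(x)=k$ whenever $k\equiv c\pmod4$ is a grid point and $\|x-k\|_\infty\le1$.

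On $[0,G]$, the sawtooth $\operatorname{dist}(x_i-c_i,4\mathbb Z)$ is, up to affine maps, a composition of $O(L)$ sawtooths with $q$ pieces each. The function
$$\lambda_c(x):=\min\Big\{\lambda(x-\pi_c(x)),\ \sigma\big(1-\max_i\operatorname{dist}(x_i-c_i,4\mathbb Z)\big)\Big\}$$
is therefore a network of the required size. Since $\lambda(z)\le\sigma(1-\|z\|_\infty)$, it equals $\sum_{k\equiv c}\lambda(x-k)$ on $[0,G]^d$.

Extract the bits $e_i$ of $\Phi(\pi_c(x))$ and accumulate
$$\sum_i2^i\sigma(\lambda_c(x)+e_i-1).$$
Where $\lambda_c(x)>0$, this equals $F(k)\lambda(x-k)$ with $k=\pi_c(x)$. Elsewhere it vanishes, because $e_i\le1$. Summing over the $4^d$ values of $c$ gives the interpolant. ∎

### 5.4 Proof of Proposition 4

Let $E=\|\phi-h\|_{L^\infty(\Omega)}$ and $v=\nabla h$. On $\Omega$ we have $|v|=1$ and $v_1-v_2\ge1/5$. The function $e=1-\nabla\phi\cdot v$ is nonnegative, and integration by parts gives
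$$\int_\Omega e=\int_\Omega\nabla(h-\phi)\cdot v\lesssim E .$$

Let $Q$ be a grid square with center $c$, and let $\Delta_Q\phi$ be the mixed difference of $\phi$ at its four corners. The gradients $g^\pm$ on its two triangles differ by $k\Delta_Q\phi\,(1,-1)$. From $1-g\cdot v=\frac12(1-|g|^2)+\frac12|g-v|^2$, we get
$$0\le 1-g^\pm\cdot v(c)\le2e(x)+O(k^{-2})$$
for $x$ in the corresponding triangle. Hence
$$\frac k5|\Delta_Q\phi|\le|(g^+-g^-)\cdot v(c)|\le\sum_\pm\big(1-g^\pm\cdot v(c)\big)\le4k^2\int_Qe+O(k^{-2}).$$

The mixed differences add up to $\Delta_\Omega\phi$. Summing over $Q$ therefore yields $|\Delta_\Omega h|-4E\lesssim kE+k^{-1}$. Since $\partial_1\partial_2h<0$ on $\Omega$, we have $\Delta_\Omega h\ne0$, and so $E\gtrsim k^{-1}$. ∎
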